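# A Complexity Dichotomy for Morphism-Based Kernels and Edit Distances on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of one-to-one partial mappings that is closed under inverse and composition determines an edit distance and a series of moment kernels. This is the morphism-based framework of Shin and Shepard. On trees there are infinitely many such classes, and their complexity has been studied one class at a time. In this paper, we ask which classes can be computed with efficiently. We consider every class that contains the ordered degree-two mappings and is specified by conditions on boundedly many vertices. We prove that there are exactly two obstructions, which we call permutation and collision, and that both can be detected by a finite test. If neither is present, the distance and the moment kernels are computable in polynomial time. If either is present, every moment kernel of positive order is #P-hard. For classes of ordered Taï mappings, the same test decides whether the distance is polynomial or NP-hard. As an example, we find an infinite chain of classes between the ordered constrained and Taï distances whose members are alternately polynomial and NP-hard.

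## 1 Introduction

Many methods to compare trees begin with a class of admissible correspondences between vertices. An edit distance optimizes over the class, and a mapping kernel sums over it. Shin and Shepard (2020) call such correspondences *morphisms* when they satisfy the axioms of identity, inverse and transitivity. They show that, for suitable label similarities, the axioms make the distance a pseudo-metric and the moment kernels positive definite. Their framework thus invites users to design their own morphisms. We ask which designs lead to quantities that can be computed.

The literature answers this question for individual classes. For ordered trees, the Taï distance (Taï 1979) and the constrained distance (Zhang 1995) are polynomial, and so are many kernels (Kuboyama 2007; Shin, Cuturi, and Kuboyama 2011). Yoshino and Hirata (2017) tabulate the complexity of a finite hierarchy of distances. The work closest to ours is (Hirata, Kuboyama, and Yoshino 2015), which gives polynomial algorithms for several kernels on cyclically ordered trees and #P-completeness for some on unordered trees. For strings, the possible classes are essentially the pattern-closed families of permutation groups (Atkinson and Beals 2001; Lehtonen 2016). To our knowledge, no classification of either the structure or the complexity of such classes has been given for trees.

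Our results are the following: (1) a decidable dichotomy between polynomial time and #P-hardness for moment kernels; (2) a dichotomy between polynomial time and NP-hardness for distances, covering in particular all of our classes that consist of ordered Taï mappings; (3) a source of hardness that involves no reordering of siblings, and that occurs infinitely often between two classical polynomial distances. Transitivity, which was introduced to secure the triangle inequality and positive definiteness, drives both the algorithm and the hardness proofs.

## 2 Morphism systems on trees

### 2.1 Mathematical notations

- Trees are finite, rooted and ordered. We write $x>y$ if $x$ is a proper ancestor of $y$, and $x\prec y$ if they are incomparable and $x$ is to the left of $y$.
- A *Taï mapping* is a one-to-one partial mapping that preserves $>$ and $\prec$ in both directions.
- The nearest common ancestor of $x$ and $y$ is $xy$. For a vertex set $S$, the set $\langle S\rangle=\{xy\mid x,y\in S\}$ is again a tree.
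- A one-to-one partial mapping $\mu$ is *rigid* if it extends to an isomorphism of ordered trees $\langle\mathrm{Dom}(\mu)\rangle\to\langle\mathrm{Ran}(\mu)\rangle$. This is the ordered form of the degree-two morphisms in (Shin and Shepard 2020).
- Tuples have distinct entries. Two tuples have the same *shape* if the coordinatewise mapping between them is rigid.
- Two tuples in one tree have the same *type over* a vertex set $P$ if the coordinatewise mapping and the identity on $P$ together form a rigid mapping. The number of types is bounded in terms of the length and $|P|$.

### 2.2 Introductory illustration

Three vertices $x\prec y\prec z$ form a *fan* if $xy=yz$. Consider the Taï mappings that send fans to fans and other triples to non-fans. They satisfy the axioms for morphisms, and they lie between the constrained mappings and all Taï mappings.

Now take a long path with leaves hanging on both sides, and match its bottom vertex to that of a similar tree. Left leaves may slide freely past right leaves. However, a left leaf and a right leaf that hang from the *same* vertex form a fan with the bottom vertex, so they cannot both be matched if they slide apart. Each of the two trees can impose many exclusions of this kind, and we will see that together they encode Boolean formulas.

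### 2.3 Axioms and problems

A *system* $\mathcal M$ assigns a set $\mathcal M_{X,Y}$ of one-to-one partial mappings, called morphisms, to each pair of trees. For some constant $k\ge3$, we require:

- every rigid mapping is a morphism (Rigidity);
- the inverse of a morphism is a morphism (Inverse);
- a composition of morphisms is a morphism (Transitivity);
- if all subsets of $\mu$ with at most $k$ pairs are morphisms, so is $\mu$ (Locality).

Rigidity strengthens the identity axiom of Shin and Shepard. Since partial identities are rigid, restrictions of morphisms are morphisms. Locality is our other addition. It says that $\mathcal M$ is given by a finite table, namely an equivalence relation on the shapes of length at most $k$.

The Taï, constrained and degree-two mappings form systems, in both their ordered and unordered versions. Classes that are not closed under restriction, such as top-down mappings, are outside our scope.

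We write $\bar x\sim\bar y$ if the coordinatewise mapping from $\bar x$ to $\bar y$ is a morphism. This is an equivalence relation, and it passes to subtuples.

We fix $\mathcal M$. An instance consists of labeled trees $X,Y$ and a table $\varphi$ of non-negative rational label similarities. We let $N=|X|+|Y|$ and $\Phi_\varphi(\mu)=\prod_{(x,y)\in\mu}\varphi(x,y)$.

> **Maximum Similarity Measurement (MSM).** Compute $\max\{\Phi_\varphi(\mu)\mid\mu\in\mathcal M_{X,Y}\}$.
>
> **Morphism-based Moment Kernel (MMK).** Compute $K_n(X,Y)=\sum_{\mu\in\mathcal M_{X,Y}}\Phi_\varphi(\mu)^n$.

By Theorem 2 of (Shin and Shepard 2020), the morphism-based distance is
$$d^{\mathcal M}_{\varphi,c}(X,Y)=\log\frac{(\Phi_{c\varphi}(id_X)\,\Phi_{c\varphi}(id_Y))^{1/2}}{\max_\mu\Phi_{c\varphi}(\mu)}.$$
Hence it has the same complexity as MSM.

We call $\varphi$ *admissible* if it is positive, symmetric and positive definite, and satisfies their conditions of maximality, $\varphi(\ell_1,\ell_1)\ge\varphi(\ell_1,\ell_2)$, and convexity, $\varphi(\ell_1,\ell_2)\varphi(\ell_3,\ell_3)\ge\varphi(\ell_1,\ell_3)\varphi(\ell_2,\ell_3)$.

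### 2.4 Permutation and collision

**Uniform sequences.** A sequence $c_1>c_2>\cdots$ is a *chain*. A sequence $c_1\prec c_2\prec\cdots$ is

- a *fan* if $c_1c_2=c_2c_3=\cdots$;
- a *left comb* if $c_1c_2>c_2c_3>\cdots$;
- a *right comb* if $c_1c_2<c_2c_3<\cdots$.

Sequences of these four kinds are *uniform*. The kind and the length determine the shape, and subsequences keep the kind.

**Definition 1** *$\mathcal M$ permutes if, for one of the four kinds, every permutation of a $k$-term sequence of that kind is a morphism.*

**Slices.** A *slice* has three parts: a root, a left forest and a right forest. Some of its vertices are marked. A *context* $\Gamma$ is a tree with some marked vertices and one distinguished edge.

For a word $w$ of slices, we obtain $\Gamma[w]$ by subdividing the distinguished edge with the roots of the letters, from top to bottom, and hanging their forests on the two sides of this path. The context $\Gamma[u\,\square\,v]$ is $\Gamma[uv]$ with the edge between $u$ and $v$ distinguished. Parts and letters without marks do not affect the shape of the marks, and we drop them freely.

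Slices $\sigma$ and $\tau$ are *disjoint* if none of the three parts carries marks in both. Their *fusion* $\sigma*\tau$ is the single slice that has the marked parts of both. When two marked trees differ by rearranging or fusing letters, $\sim$ means that the resulting bijection of marks is a morphism. We say that $\sigma$ and $\tau$ *commute in* $\Gamma$ if
$$\Gamma[u\sigma\tau v]\sim\Gamma[u\tau\sigma v]\quad\text{for all words }u,v\text{ over }\{\sigma,\tau\}.$$

**Definition 2** *A collision is a triple $(\Gamma,\sigma,\tau)$ such that $\sigma$ and $\tau$ are disjoint and commute in $\Gamma$, but $\Gamma[\sigma\tau]\not\sim\Gamma[\sigma*\tau]$. A system is tame if it does not permute and has no collision.*

Both obstructions are decidable from the table of $\mathcal M$. For permutation this is immediate. By locality, a collision remains one after we unmark all but $k$ suitable vertices, which leaves finitely many candidates up to shape. Also by locality, commutation needs to be tested only on words of length at most $k$.

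We can now state the main result.

**Theorem 1 (Dichotomy)** *Let $\mathcal M$ be a system.*

1. *If $\mathcal M$ is tame, MSM and every $K_n$ are computable in polynomial time.*
2. *If $\mathcal M$ is not tame, $K_n$ is #P-hard for every fixed $n\ge1$.*
3. *If $\mathcal M$ has a collision and does not permute, MSM is NP-hard.*

*The hardness statements hold even for admissible $\varphi$.*

The theorem follows from Theorems 2, 3 and 4 below. We use Turing reductions for #P-hardness.

It matters that $\varphi$ is part of the input. The system of all one-to-one partial mappings permutes, but over a fixed alphabet its kernel can be summed over the polynomially many tables that count matched label pairs.

## 3 Algorithms for tame systems

We cut $X$ in two and show that compatibility of morphisms on the two sides can be decided by exchanging a constant number of their pairs. Linear algebra then turns this protocol into an algorithm.

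### 3.1 Clusters and cells

**Clusters of $X$.** A *cluster at* $v$ is either the complete subtree at $v$, or the union of the complete subtrees at the first few children of $v$. For a fixed cluster $C$ at $v$, we have:

**(F1)** If $\bar x$ lies in $C$ and $\bar x'$ lies outside $C$, the shape of $(\bar x,\bar x')$ is determined by the types of $\bar x$ and $\bar x'$ over $\{v\}$.

Indeed, $\langle\bar x,\bar x',v\rangle$ is obtained by gluing $\langle\bar x,v\rangle$ to $\langle\bar x',v\rangle$ at $v$, with the children from the former placed first.

**Cells of $Y$.** Let $P=\langle P\rangle\subseteq Y$ contain the root.

- For a non-root $p\in P$, the vertices strictly between $p$ and its nearest proper ancestor in $P$ form a *segment*.
- A vertex of this segment, with the subtrees at its children off the path to $p$, forms a *layer*. We regard a layer as a slice.
- A *gap* is the union of the subtrees at a maximal run of consecutive children of a vertex of $P$ such that these subtrees avoid $P$.

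A *cell* is a class of vertices with the same type over $P$. The cells are the single vertices of $P$, the gaps, and up to three sets for each segment: the roots, the left forests and the right forests of its layers. Enlarging $P$ refines the cells. The tree $\langle P,\bar y\rangle$ is assembled by attaching the portions of $\bar y$ to $P$, so we have:

**(F2)** The type of a tuple over $P$ is determined by the types of its portions in $P$, in each gap and in each layer, together with the vertical order of the occupied layers on each segment.

The next lemma obtains transpositions by comparing two restrictions of one morphism, a device that Atkinson and Beals (2001) use for permutations.

**Lemma 1** *If $\mathcal M$ does not permute, there is a constant $r$ with the following property. For any morphism $\mu$ and cluster $C$, $\mathrm{Ran}(\mu)$ contains no sequence $c_1\prec\cdots\prec c_r$ or $c_1>\cdots>c_r$ whose preimages lie alternately inside and outside $C$.*

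*Proof.* Suppose that arbitrarily long such sequences exist, and call their terms inner and outer.

We first make the sequence uniform. A chain already is. Otherwise, color each triple $x\prec y\prec z$ of inner terms by comparing $xy$ with $yz$. Ramsey's theorem gives a long uniform sequence $e_1\prec e_2\prec\cdots$ of inner terms. For even $j$ let $d_j=e_{2j}$, and for odd $j$ let $d_j$ be an outer term between $e_{2j-1}$ and $e_{2j}$. Then
$$e_{2j}e_{2j+1}\le d_jd_{j+1}\le e_{2j-1}e_{2j+2}.$$
Therefore the alternating sequence $(d_j)$ is uniform of the same kind as $(e_j)$.

Let $C$ be a cluster at $v$. There are five types of single vertices over $\{v\}$. By the pigeonhole principle, we find a uniform subsequence
$$b_1,a_1,b_2,\ldots,a_{k-1},b_k$$
in which the $a_i$ are inner and the $b_j$ are outer with preimages of one type.

By (F1), the tuples $(a_1,\ldots,a_{k-1},b_j)$ have preimages of the same shape, so they are all equivalent. The equivalence between the $j$-th and the $(j+1)$-st, composed with a rigid mapping, is the transposition $(j\ \,j{+}1)$ of a uniform $k$-term sequence. These transpositions generate all permutations, which is a contradiction. □

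### 3.2 Testing compatibility across a cluster

Let $\mathcal M$ be tame, and let $C$ be a cluster at $v$. Alice holds a morphism $\alpha$ with domain in $C$ and range $A$. Bob holds a morphism $\beta$ with domain in $X\setminus C$ and range $B$. Both know $X$, $Y$ and $C$.

To *announce* a vertex is to send the pair of one's morphism that contains it. We let $W$ be the set of pairs announced so far. All choices are made by a fixed rule, and *short* means of length at most $k$.

> **Compatibility Protocol**
>
> 1. For each type over $\{v\}$ of short tuples in a player's domain, the player announces one tuple of that type.
> 2. Repeat $2r$ times. Let $P=\langle\mathrm{Ran}(W)\cup\{\text{root}\}\rangle$. In each cell that meets a player's range, the player announces the first vertex of that range in postorder. After the last round, compute $P$ once more and keep it fixed.
> 3. For each type over $P$ of short tuples in a player's range, the player announces one tuple of that type.
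> 4. For each segment, flag the vertex of $P$ just above it, and repeat the following $2k^2$ times. For each flagged vertex $f$ and each type over $P$ of short tuples within a layer, each player looks for the highest layer of the segment strictly below $f$ in which his or her range contains a tuple of that type. If it exists, the player announces such a tuple and flags the root of that layer.
> 5. In each flagged layer, each player announces one short tuple of every type that his or her range contains there.
> 6. Accept if Alice finds that $\alpha\cup W$ is a morphism and Bob finds that $\beta\cup W$ is a morphism.

The number of announced pairs is bounded in terms of $\mathcal M$. Thus the players exchange $O(\log N)$ bits, and each works in polynomial time.

**Lemma 2** *The protocol accepts if and only if $\alpha\cup\beta$ is a morphism.*

*Proof.* If $\alpha\cup\beta$ is a morphism, so are its restrictions, and the protocol accepts. Assume conversely that it accepts. In particular, $W$ is a morphism.

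*(a) No cell of the final $P$ meets both $A$ and $B$.*

Suppose that one cell contains $a\in A$ and $b\in B$, possibly equal. Let $Q_i$ be the cell containing them after $i$ rounds of Step 2. Let $c_i\in Q_{i-1}$ be the vertex announced for $Q_{i-1}$ in round $i$, by Alice if $i$ is odd and by Bob if $i$ is even.

We have $c_i\notin Q_i$. Otherwise $Q_i=\{c_i\}$ and $a=b=c_i$, so one of $\alpha\cup W$ and $\beta\cup W$ would not be one-to-one. Hence $c_i$ strictly precedes $a$ or $b$ in postorder. All vertices of $Q_i$ have the same type over $\{c_i\}$, so $c_i$ is either to the left of all of $Q_i$ or below all of $Q_i$. Every later $c_j$ lies in $Q_i$.

If the first case holds for all $i\le r$, then $c_1\prec\cdots\prec c_r$. Otherwise the vertices of $Q_r$ are pairwise comparable, and $c_{r+1}<\cdots<c_{2r}$. Both contradict Lemma 1.

In particular, $\alpha\cup\beta$ is one-to-one. We write $\bar y^\circ$ for the preimage of $\bar y$.

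*(b) If $\bar a,\bar a'$ in $A$ have the same type over $P$, and so do $\bar b,\bar b'$ in $B$, then $(\bar a^\circ,\bar b^\circ)\sim(\bar a'^\circ,\bar b'^\circ)$.*

By locality we may assume that the tuples are short. In Step 1, Bob announced a tuple $\bar e^\circ$ with the same type over $\{v\}$ as $\bar b^\circ$, and its image $\bar e$ lies in $P$. Then
$$(\bar a^\circ,\bar b^\circ)\sim(\bar a^\circ,\bar e^\circ)\sim(\bar a,\bar e)\sim(\bar a',\bar e)\sim(\bar a'^\circ,\bar e^\circ)\sim(\bar a'^\circ,\bar b^\circ).$$
The first and last steps use (F1). The second and fourth are restrictions of $\alpha\cup W$ or its inverse, and the third is rigid. We replace $\bar b$ by $\bar b'$ symmetrically.

*(c) Copying a short tuple into $\mathrm{Ran}(W)$.*

Fix $\bar a$ in $A$ and $\bar b$ in $B$ of total length at most $k$, and mark their entries in $Y$. By locality, it remains to show $(\bar a,\bar b)\sim(\bar a^\circ,\bar b^\circ)$.

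Call a layer *mixed* if it contains marks of both players. By (a), a mixed layer is the fusion of disjoint slices $\sigma$ and $\tau$ that carry Alice's and Bob's marks, respectively.

The marks in $P$ were announced in Step 3. The marks in a gap belong to one player, who announced a tuple of the same type in Step 3.

On each segment, we treat the occupied layers from top to bottom. We keep a flagged position strictly above the next occupied layer $y$, starting from the initial flag.

- If $y$ is not mixed, move to the highest layer strictly below the current position in which the owner has a copy of its marks, that is, a tuple of the same type. This layer is at or above $y$.
- If $y$ is $\sigma*\tau$, move to the highest layer strictly below the current position in which Alice has a copy of $\sigma$, then to the next in which Bob has a copy of $\tau$, and so on alternately. If a visited layer contains both copies, stop and use it as the copy of $y$. Otherwise, stop after $2k$ moves and call $y$ *split*. We never pass $y$, because $y$ contains both copies.

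At most $2k^2$ moves are made on a segment, so all these copies were announced in Steps 4 and 5.

Let $\sigma_i*\tau_i$, for $i=1,\ldots,h$, be the split layers. Let $T[w_1,\ldots,w_h]$ be the marked tree $Y$ with the $i$-th of them replaced by a word $w_i$ over $\{\sigma_i,\tau_i\}$. By (F2), the copies give a rigid mapping that fixes $P$ and sends the marks of
$$T[(\sigma_1\tau_1)^k,\ldots,(\sigma_h\tau_h)^k]$$
into $\mathrm{Ran}(W)$. It sends Alice's marks into $A$ and Bob's marks into $B$.

*(d) Fusing the split layers.*

Let each $w_i'$ be a rearrangement of $w_i$, where occurrences of the same letter are matched in order. We claim that
$$T[w_1,\ldots,w_h]\sim T[w_1',\ldots,w_h'].\tag{1}$$
By locality we may assume that the words have length at most $k$. Then they are subsequences of $(\sigma_i\tau_i)^k$, and (c) gives copies of both sides in $\mathrm{Ran}(W)$. Alice's marks in the two copies have the same type over $P$, because deleting Bob's letters makes $w_i$ and $w_i'$ equal. The same holds for Bob's marks. By (b) the preimages of the two copies are equivalent, and (1) follows because $W$ is a morphism.

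Next we show by induction on $j$ that, for all words $w_{j+1},\ldots,w_h$,
$$T[\sigma_1*\tau_1,\ldots,\sigma_j*\tau_j,w_{j+1},\ldots,w_h]\sim T[\sigma_1\tau_1,\ldots,\sigma_j\tau_j,w_{j+1},\ldots,w_h].\tag{2}$$
The case $j=0$ is trivial. By (1) and the case $j-1$, the slices $\sigma_j$ and $\tau_j$ commute in the context
$$T[\sigma_1*\tau_1,\ldots,\sigma_{j-1}*\tau_{j-1},\square,w_{j+1},\ldots,w_h].$$
Since there is no collision, we may replace $\sigma_j*\tau_j$ by $\sigma_j\tau_j$ in this context. Another use of the case $j-1$ gives (2).

Finally, let $(\bar a',\bar b')$ be a copy in $\mathrm{Ran}(W)$ of the marks of $T[\sigma_1\tau_1,\ldots,\sigma_h\tau_h]$, as given by (c). Then $\bar a'$ and $\bar b'$ have the same types over $P$ as $\bar a$ and $\bar b$, respectively. Using (2) with $j=h$, then $W$, and then (b), we obtain
$$(\bar a,\bar b)\sim(\bar a',\bar b')\sim(\bar a'^\circ,\bar b'^\circ)\sim(\bar a^\circ,\bar b^\circ).\qquad\square$$

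### 3.3 From the protocol to polynomial time

For a possible transcript $t$, let $f_t(\alpha)=1$ if Alice, on receiving Bob's messages in $t$, sends her messages in $t$ and passes her test in Step 6. Otherwise let $f_t(\alpha)=0$. Define $g_t(\beta)$ likewise for Bob. With brackets denoting an indicator, Lemma 2 gives
$$[\alpha\cup\beta\in\mathcal M_{X,Y}]=f(\alpha)\cdot g(\beta).\tag{3}$$
The vector $f(\alpha)$ has polynomial length and is computable in polynomial time.

We now apply the rank-based method of Bodlaender et al. (2015), and its modular counting form as in (Groenland et al. 2022).

**Theorem 2** *For a tame system, MSM and $K_n$ are computable in time polynomial in $n$ and the size of the input.*

*Proof.* Every cluster with more than one vertex is a disjoint union of two smaller sets, each a cluster or a single vertex. We build $X$ by $|X|-1$ such unions. For the current set $C$, we let $\alpha$ range over morphisms with domain in $C$, and $\beta$ over those with domain outside $C$.

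*Kernels.* Let $D$ be a common denominator of the numbers $\varphi(x,y)^n$. The integer $D^{|X|}K_n(X,Y)$ has polynomially many bits. By Chinese remaindering, it suffices to work modulo small primes that do not divide $D$.

For each $C$ we maintain a function $s$ with polynomial support such that, for every $\beta$,
$$\sum_\alpha s(\alpha)[\alpha\cup\beta\in\mathcal M_{X,Y}]=\sum_\alpha\Phi_\varphi(\alpha)^n[\alpha\cup\beta\in\mathcal M_{X,Y}].\tag{4}$$
For a single vertex we take $s=\Phi_\varphi^n$.

For a union $C_1\cup C_2$, we set $s(\alpha_1\cup\alpha_2)=s_1(\alpha_1)s_2(\alpha_2)$ whenever $\alpha_1\cup\alpha_2$ is a morphism. To verify (4), apply it to $C_1$ with outside mapping $\alpha_2\cup\beta$, and then to $C_2$ with outside mapping $\alpha_1\cup\beta$. Outside mappings that are not morphisms contribute zero to both sides.

We then choose a basis among the vectors $f(\alpha)$ with $s(\alpha)\ne0$, and replace $s$ by the coefficients of $\sum_\alpha s(\alpha)f(\alpha)$ in this basis. By (3), this preserves (4), and the support is now no larger than the length of $f$. For $C=X$ and $\beta=\emptyset$, Eq. (4) yields $K_n(X,Y)$.

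*MSM.* We maintain a list that contains, for every $\beta$, a compatible $\alpha$ of maximum weight $\Phi_\varphi(\alpha)$. For a single vertex we list all $\alpha$. For $C_1\cup C_2$ we take all unions from the two lists that are morphisms. This preserves the property, since the two halves of an optimal $\alpha$ can be replaced one at a time.

We scan the new list in order of decreasing weight and keep $\alpha$ only if $f(\alpha)$ is linearly independent of the vectors already kept. If a discarded $\alpha$ has $f(\alpha)\cdot g(\beta)\ne0$, so does a kept one of at least the same weight. By (3), the shortened list still has the property. □

## 4 Hardness of the other systems

### 4.1 Systems that permute

Color the pairs in $X\times Y$ with a bounded number of colors, and assign a number $t_c\ge1/2$ to each color $c$. Let $t=\max(1,\max_ct_c)$. Give all vertices distinct labels, and define a symmetric table $\varphi$ to be $t_c$ on pairs of color $c$, $Nt^2$ on the diagonal, and $1$ elsewhere.

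This table is admissible. It is diagonally dominant, which gives maximality and positive definiteness. Convexity is an equality if $\ell_3\in\{\ell_1,\ell_2\}$. Otherwise, its left side is at least $Nt^2/2\ge t^2$ and its right side is at most $t^2$.

The kernel $K_n(X,Y)$ is a polynomial of degree at most $N$ in the numbers $t_c^n$. Interpolation over $t_c\in\{1,\ldots,N+1\}$ proves the following lemma.

**Lemma 3** *For fixed $n\ge1$, an oracle for $K_n$ on admissible tables lets us count, in polynomial time, the morphisms with a prescribed number of pairs of each color.*

**Theorem 3** *If $\mathcal M$ permutes, $K_n$ is #P-hard for every $n\ge1$.*

*Proof.* Let $X$ and $Y$ be trees of size $O(m)$ containing $m$-term sequences of the permutable kind. By locality, all bijections between the two sequences are morphisms. Give the edges of a bipartite graph between the sequences one color, and all other pairs another. Lemma 3 then counts the perfect matchings of the graph, which is #P-hard (Valiant 1979). □

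### 4.2 Minimal collisions

For the rest of this section, $\mathcal M$ has a collision and does not permute. The idea of combining two non-crossing families of exclusions comes from hardness proofs for arc-annotated sequences (Lin et al. 2002; Blin, Jiang, and Vialette 2012). The additional difficulty here is that $\mathcal M$ may have many morphisms about which we know nothing.

Choose a collision $(\Gamma,\sigma,\tau)$ with the fewest marks in $\sigma*\tau$. Both slices have marks, since otherwise fusing them would be rigid. Let
$$\Gamma^+=\Gamma[\sigma^k\tau^k\,\square\,\sigma^k\tau^k].$$
Then $(\Gamma^+,\sigma,\tau)$ is also a collision.

A *subslice* is obtained by removing marks. A word is *separated* if each letter is a subslice of $\sigma$ or of $\tau$. It is *safe* if each letter is a proper subslice of $\sigma*\tau$. We write $w^\sigma$ and $w^\tau$ for the words obtained from $w$ by keeping only the marks that come from $\sigma$ and from $\tau$, respectively.

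**Lemma 4** *For every safe word $w$, we have $\Gamma^+[w]\sim\Gamma^+[w^\sigma w^\tau]$.*

*Proof.* We use induction on the number of letters with marks from both slices. If there are none, the claim follows by restricting the commutation morphisms.

Otherwise, write $w=u(\sigma'*\tau')v$, where both $\sigma'$ and $\tau'$ have marks. The induction hypothesis applies to $uzv$ for every word $z$ over $\{\sigma',\tau'\}$. It shows that $\sigma'$ and $\tau'$ commute in $\Gamma^+[u\,\square\,v]$. By minimality they do not form a collision there, so
$$\Gamma^+[w]\sim\Gamma^+[u\sigma'\tau'v]\sim\Gamma^+[w^\sigma w^\tau].\qquad\square$$

Choose one mark of $\sigma$ and one mark of $\tau$, and call their copies *keys*. Let $u,u'$ both be words of subslices of $\sigma$, or both words of subslices of $\tau$. A bijection $\nu$ between their marks is *valid* if, extended by the identity on the marks of $\Gamma^+$, it is a morphism $\Gamma^+[u]\to\Gamma^+[u']$. Two of its pairs *cross* if their letters occur in opposite orders in $u$ and $u'$.

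**Lemma 5** *Let $\nu$ be valid.*

1. *For all separated words $z,z'$, the extension of $\nu$ by the identity on the other marks is a morphism $\Gamma[zuz']\to\Gamma[zu'z']$.*
2. *No two key-to-key pairs of $\nu$ cross.*

*Proof.* (1) By locality we may assume that $z$ and $z'$ each have at most $k$ letters. By commutation, we may sort each of them in both trees so that the subslices of $\sigma$ come first. The mapping is then a restriction of the one that defines validity.

(2) The keys of successive copies of one slice form a uniform sequence, read downward or upward. Restrict the morphism to two crossing pairs and to the $k$ keys of the same slice on each side of them in $\Gamma^+$. Up to a rigid mapping, this transposes the middle terms of a uniform sequence of length $2k+2$. Its restrictions to $k$ consecutive terms give all adjacent transpositions. Thus $\mathcal M$ would permute. □

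### 4.3 Gadgets

**A network for a formula.** Take a CNF formula with $p\ge2$ variables. For variable $i$ and clause $j$, let $e=(j-1)p+i$, and create two gadgets $g_e$ and $h_e$.

A *state* of either gadget is a pair of bits $(x,y)$. The bit $x$ is the value of variable $i$, and $y$ tells whether variables $1,\ldots,i$ satisfy clause $j$. For $i=1$, we allow only the states in which $y$ is correct for $x$. For $i=p$, we allow only $y=1$. The constraints are:

- an *$X$-link* $(g_e,h_e)$, requiring equal states;
- for $i<p$, an *$X$-link* $(g_{e+1},h_e)$, requiring that $y$ is correctly updated by the next variable;
- except in the last clause, a *$Y$-link* $(g_e,h_{e+p})$, requiring equal bits $x$.

Solutions of this network correspond bijectively to satisfying assignments. No two gadgets are joined by both an $X$-link and a $Y$-link.

For every link and every pair of states $(s,s')$ that it forbids, create one *port* in each of its two gadgets. These ports are *partners*, and they are *owned* by $s$ and $s'$, respectively.

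**The words of a gadget.** All letters of $g_e$ are copies of $\sigma$, and all letters of $h_e$ are copies of $\tau$. Number the states of a gadget $1,\ldots,d$, where $d\le4$. Let $E$ be a word with one letter for each port of its $X$-links, and define $F$ likewise for its $Y$-links. We identify the ports with these letters. The gadget has two words:
$$\begin{aligned}
X\text{-word:}&\quad l\;E\;(m_d\,F_d\,r_d)\cdots(m_1\,F_1\,r_1),\\
Y\text{-word:}&\quad (l_1\,E_1\,m_1')\cdots(l_d\,E_d\,m_d')\;F\;r.
\end{aligned}$$
Lowercase symbols are single letters, and $E_s,F_s$ are copies of $E,F$.

State $s$ aligns $l\,E\,m_s\,F_s\,r_s$ with $l_s\,E_s\,m_s'\,F\,r$, letter by letter. Let $H$ be one more than the number of marks in the ports of the gadget, let $J$ be the number of non-key marks among them, and let $o_s$ be the number of ports owned by $s$. The mapping $\nu_s$ consists of the following weighted pairs.

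- Three *guards* join the keys of $(l,l_s)$, $(m_s,m_s')$ and $(r_s,r)$. Their weights are $sH$, $(9-2s)H-o_s$ and $sH$.
- Every non-key mark of every port is joined to its copy in the aligned letter, with weight $1$.
- The key of every port owned by $s$ is joined to its copy in the aligned letter, with weight $1$.

The pairs in $\bigcup_s\nu_s$ are *permitted*. We apply the notion of validity to a one-to-one set of permitted pairs by keeping only the marks that it matches. A valid set is *perfect of state $s$* if

- its guards are exactly the three guards of $s$;
- it matches all non-key marks of all ports;
- the ports whose keys it matches are exactly those owned by $s$.

The mapping $\nu_s$ extends to a rigid mapping, so it is perfect of state $s$. There may be others. Let $\lambda_s\ge1$ be their total number.

**Lemma 6** *A valid set of permitted pairs in a gadget has weight at most $9H+J$, with equality if and only if it is perfect.*

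*Proof.* We use Lemma 5(2) throughout. Any two middle guards cross. The middle guard of $s$ also crosses both outer guards of every $s'>s$. There is at most one guard at each of $l$ and $r$. Hence the guards weigh at most $8H$, unless they are the three guards of one state. The other pairs weigh less than $H$ in total, because each uses its own mark of a port. So a weight of $9H$ or more requires the three guards of some state $s$, which weigh $9H-o_s$.

Now consider the only permitted pair at the key of a port owned by $s'\ne s$. If $s'>s$, it crosses the middle guard of $s$. If $s'<s$, it crosses $(l,l_s)$ for a port in $E$, and $(r_s,r)$ for a port in $F$. It is therefore absent. The pairs at ports weigh at most $J+o_s$, with equality exactly when the set is perfect. □

### 4.4 The reduction

The $X$-links can be listed so that the indices of both ends are non-decreasing:
$$(g_1,h_1),\ (g_2,h_1),\ (g_2,h_2),\ \ldots$$
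Order the ports in each $E$ according to this list, using the same order of forbidden pairs at the two ends of each link. Concatenate the $X$-words of $g_1,g_2,\ldots$, and separately those of $h_1,h_2,\ldots$. The $j$-th ports of the two concatenations are partners. We can therefore merge them, keeping the order of each, into one word in which partners are fused and no other letters are fused.

We obtain $X$ by inserting this word into $\Gamma^+$. We obtain $Y$ in the same way from the $Y$-words and the $Y$-links.

Besides the permitted pairs of the gadgets, we permit the *context pairs*, which join the two copies of each mark of $\Gamma^+$. Each context pair has a common weight greater than that of all gadget pairs together. Let $\Omega$ be the total weight of the context pairs plus the sum of $9H+J$ over all gadgets.

**Lemma 7** *Every morphism made of permitted pairs has weight at most $\Omega$. Those of weight $\Omega$ are exactly the unions of all context pairs with one perfect set for each gadget, such that the states of these sets solve the network.*

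*Proof.* A morphism that omits a context pair weighs less than $\Omega$. If a morphism contains all context pairs, its part in each gadget is valid by restriction. Lemma 6 then gives the bound, with equality exactly when all these parts are perfect. It remains to decide when such a union $\mu$ is a morphism.

Suppose that the states solve the network. Keep only the marks matched by $\mu$, and write the two trees as $\Gamma^+[w]$ and $\Gamma^+[w']$. No two partners both have their keys matched, so $w$ and $w'$ are safe. Then $\mu$ is the composition
$$\Gamma^+[w]\to\Gamma^+[w^\sigma w^\tau]\to\Gamma^+[w'^\sigma w'^\tau]\to\Gamma^+[w'].$$
The first and last mappings are morphisms by Lemma 4. The middle one is a morphism by Lemma 5(1), applied to one gadget at a time.

Suppose instead that a link $(g,h)$ is violated but $\mu$ is a morphism. By symmetry, let it be an $X$-link. Restrict $\mu$ to the context pairs and these two gadgets, and define $w,w'$ from the restriction. The gadgets have no $Y$-link, so $w'$ is separated. The restriction, Lemma 4 and Lemma 5(1) give morphisms
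$$\Gamma^+[w]\to\Gamma^+[w']\to\Gamma^+[w'^\sigma w'^\tau]\to\Gamma^+[w^\sigma w^\tau],$$
whose composition sends each mark to itself. Because the link is violated, $w$ contains a fully marked letter $\sigma*\tau$. Restricting the composition to this letter and the marks of $\Gamma$ gives $\Gamma[\sigma*\tau]\sim\Gamma[\sigma\tau]$, a contradiction. □

**Theorem 4** *If $\mathcal M$ has a collision and does not permute, then MSM is NP-hard and $K_n$ is #P-hard for every $n\ge1$, even for admissible tables.*

*Proof.* The construction has polynomial size. There are only boundedly many kinds of gadgets, so the numbers $\lambda_s$ are constants that depend on $\mathcal M$, the kind and $s$. Color each gadget pair by the kind of its gadget and its position there. Use one more color for the context pairs and another for the pairs that are not permitted.

For MSM, use the table of Section 4.1 with value $2^\omega$ on permitted pairs of weight $\omega$, and $1/2$ on the other pairs in $X\times Y$. An optimal morphism uses only permitted pairs, since dropping any other pair doubles its value. By Lemma 7, the optimum equals $2^\Omega$ if and only if the formula is satisfiable.

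For $K_n$, consider the morphisms of weight $\Omega$ that use only permitted pairs. Count each with a factor $1/\lambda_s$ for each of its middle guards $(m_s,m_s')$. Both the condition and the factor depend only on the number of pairs of each color, so Lemma 3 evaluates this sum. By Lemma 7, every solution of the network contributes exactly $1$. The sum is thus the number of satisfying assignments, which is #P-hard to compute. □

## 5 Examples

**Systems of ordered Taï mappings.** Such a system never permutes, so Theorem 1 classifies its distance as well as its kernels.

**Corollary 1** *For a system of ordered Taï mappings, the distance and all moment kernels are polynomial if there is no collision. Otherwise the distance is NP-hard and every $K_n$ with $n\ge1$ is #P-hard.*

Suppose that two disjoint slices, both with marks, commute in such a system. Their roots are unmarked, because the exchange would otherwise change the ancestor order. So we may assume that the marks of $\sigma$ are on the left and those of $\tau$ are on the right. Fusing them is a Taï mapping, and hence the system of all ordered Taï mappings is tame.

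Choosing one mark from each letter gives a left comb in $\Gamma[\sigma\sigma\tau]$ and a right comb in $\Gamma[\tau\sigma\sigma]$. The ordered constrained mappings are exactly the Taï mappings that preserve the shape of all triples $x\prec y\prec z$. Therefore no such slices commute in the constrained system or in any system contained in it, and all of these are tame.

**Unordered trees.** The unordered Taï, constrained and degree-two systems permute fans, so their kernels are #P-hard.

**An alternating hierarchy.** For a triple $x\prec y\prec z$ in the domain of a Taï mapping, its *depth* is the number of its common ancestors in that domain. For $h\ge0$, define:

- $\mathcal T_h$, the Taï mappings that preserve the shape of every such triple of depth at least $h$;
- $\mathcal F_h$, the members of $\mathcal T_{h+1}$ that, on triples of depth at least $h$, send fans to fans and non-fans to non-fans.

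Taï mappings preserve depth, and restriction cannot increase it. Hence both classes are closed under inverse and composition, and they are systems with $k=h+4$. The system $\mathcal T_0$ is the constrained system, and $\mathcal F_0$ is the example of Section 2.2.

**Corollary 2** *The chain*
$$\mathcal T_0\subsetneq\mathcal F_0\subsetneq\mathcal T_1\subsetneq\mathcal F_1\subsetneq\cdots$$
*starts at the ordered constrained mappings, and its union is the class of ordered Taï mappings. Each $\mathcal T_h$ has a polynomial distance and polynomial kernels. Each $\mathcal F_h$ has an NP-hard distance and #P-hard kernels $K_n$, $n\ge1$.*

*Proof.* The inclusions and the union are immediate. It suffices to show that $\mathcal T_h$ has no collision and that $\mathcal F_h$ has one, which also gives strictness.

Suppose that a left slice $\sigma$ and a right slice $\tau$, both with marks, commute in $\Gamma$ for $\mathcal T_h$. Comparing $\Gamma[\sigma\sigma\tau]$ with $\Gamma[\tau\sigma\sigma]$ shows that fewer than $h$ marks of $\Gamma$ are ancestors of the inserted letters. A triple of depth at least $h$ therefore lies below a mark whose complete subtree is unchanged by fusing. Its shape is preserved, so $\Gamma[\sigma\tau]\sim\Gamma[\sigma*\tau]$.

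For $\mathcal F_h$, let $\Gamma$ be a path consisting of an unmarked root and $h+1$ marked vertices, with its lowest edge distinguished. Let $\sigma$ be one marked left leaf and $\tau$ one marked right leaf. For every word $w$ over $\{\sigma,\tau\}$, the tree $\Gamma[w]$ has no three-term fan, and all its marked triples $x\prec y\prec z$ have depth $h$. Thus the slices commute. Fusing them creates a fan of depth $h$, so they form a collision. □

## 6 Future work

Theorem 1 does not classify the distances of systems that permute. Both behaviors occur there: the unordered constrained distance is polynomial (Zhang 1996), while the unordered Taï distance is NP-hard (Zhang, Statman, and Shasha 1992). We also do not know whether locality follows from the other three axioms. Finally, the exponent in Theorem 2 depends on the system through Ramsey's theorem and is far too large for practical use. It would be useful to determine the true exponent from the table of the system.
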